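# The k-means Step of Spectral Clustering – Without Paying for k

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering ends by solving $k$-means on the rows of an $n\times k$ matrix with orthonormal columns. Analyses of the method leave this step to a general-purpose algorithm, and general $(1+\varepsilon)$-approximations take time exponential in $k$. We ask how hard this particular instance is, and find that its difficulty is governed by its optimal cost $F_{\rm opt}\in[0,k]$. With no separation or balance assumption, we obtain a $(1+\varepsilon)$-approximation in time $(1/\varepsilon)^{O(1+F_{\rm opt}/\varepsilon)}n^{O(1)}$. Under Gap-ETH the exponent is optimal up to a constant factor for each small fixed $\varepsilon$, and also when $F_{\rm opt}=\varepsilon^a$ with $0<a<1$ fixed. The lower bounds hold for eigenvectors of Gaussian similarity matrices with an arbitrarily large eigen-gap. Combined with the power method, the algorithm has a purely multiplicative guarantee on the exact eigenvectors.

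## 1 Introduction

Suppose that spectral clustering is run with thousands of clusters and goes well: apart from a few directions, the top eigenspace is spanned by cluster indicators. The remaining $k$-means problem has large $k$ and large dimension, so the general approximation schemes are useless for it. Yet little is left to decide, and one would like to pay only for what is left.

Boutsidis, Gittens and Kambadur [BGK15] showed that the power method nearly preserves the $k$-means cost of the eigenvectors. To get near the optimal cost $F_{\rm opt}$, they point to the scheme of [KSS04], whose running time has a factor $2^{(k/\varepsilon)^{O(1)}}$. For general inputs this factor can be lowered to $(k/\varepsilon)^{O(k/\varepsilon)}$ [FMS07, JKS14, GJK19], which is conditionally near-optimal [CKSS26, KM26].

Faster algorithms are known for *stable* inputs, on which $k-1$ clusters cost at least $1+\alpha$ times as much as $k$ clusters. For large $\alpha$, a variant of Lloyd's method has ratio $1+O(1/\alpha)$ [ORSS12], and Kolev and Mehlhorn [KM16] applied it to spectral embeddings under a strong gap assumption. Awasthi, Blum and Sheffet [ABS10] gave an approximation scheme, whose overhead Goyal, Jaiswal and Kumar [GJK19] reduced to $(k/\varepsilon)^{O(1/(\alpha\varepsilon^2))}$. Constant ratios for $\alpha$ of order $1/\log n$ are studied in [CCG+26]. However, a spectral embedding need not be stable, even when $F_{\rm opt}$ is about $1$ (Section 3.1). Sinop [Sin16] exploits orthonormality directly, for a different, spectral-norm objective.

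**Contributions.** We show that in the running time of an approximation scheme for this step, $F_{\rm opt}$ can replace $k$ in the exponent, and $k$ can be removed from the base (Theorem 4). For fixed $\varepsilon$ the time is $2^{O(F_{\rm opt})}n^{O(1)}$, and we prove that this is best possible under Gap-ETH (Theorem 6). We also remove the additive error from the guarantee of [BGK15] (Corollary 5).

## 2 Background

### 2.1 Spectral clustering

For points $x_1,\dots,x_n$, let $W_{ij}=e^{-\|x_i-x_j\|^2}$ for $i\ne j$ and $W_{ii}=0$. Let $D$ be the diagonal matrix of row sums, and put $\tilde W=D^{-1/2}WD^{-1/2}$. The columns of $Y\in\mathbb R^{n\times k}$ are orthonormal eigenvectors belonging to the $k$ largest singular values of $\tilde W$. The eigen-gap is $\gamma_k=\sigma_k(\tilde W)/\sigma_{k+1}(\tilde W)$.

Spectral clustering runs $k$-means on the rows $y_i$ of $Y$. The power method replaces $Y$ by an orthonormal basis $\tilde Y$ for the columns of $\tilde W^{2p+1}S$, where $S$ is an $n\times k$ standard Gaussian matrix.

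### 2.2 Connection to k-means

A *$k$-partition* is a partition of $[n]$ into $k$ nonempty parts. A part $T$ has centroid $c_T$ and $\operatorname{cost}(T)=\sum_{i\in T}\|y_i-c_T\|^2$. If the columns of $X$ are the normalized indicators of a partition $\mathcal T$, we write $\Pi_{\mathcal T}=XX^\top$.

**Definition 1 (The rounding problem).** Given any $Y\in\mathbb R^{n\times k}$ with $Y^\top Y=I_k$, find a $k$-partition minimizing
$$\operatorname{cost}(\mathcal T)=\sum_{T\in\mathcal T}\operatorname{cost}(T)=\|Y-\Pi_{\mathcal T}Y\|_F^2 .$$
The minimum is $F_{\rm opt}$.

The problem depends only on $P=YY^\top$. Our algorithm needs only rational operations and comparisons on the entries of $P$, and our hard instances have rational $P$.

**Definition 2 (Gap-Cut).** For a simple cubic graph $G$ on $N$ vertices, let $u(G)$ be the least number of edges left uncut by a bipartition. Given $G$ and $u$, distinguish $u(G)\le u$ from $u(G)\ge u+\beta N$.

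For some constant $\beta>0$, which we fix, gap 3-SAT with linearly many clauses reduces to Gap-Cut with linear blow-up [PY91, BK99]. Hence Gap-Cut has no $2^{o(N)}$-time algorithm under Gap-ETH [Din16, MR17]. We use the randomized form of this hypothesis.

## 3 Main result

The starting point is that most of any good partition can be frozen.

**Lemma 3** (see Section 4.1). *Let $\mathcal A$ be a $k$-partition of cost $R$, and let $0<\varepsilon\le1/10$. One can list $\varepsilon^{-O(1+R/\varepsilon)}n^4$ sets $\mathcal H\subseteq\mathcal A$, each of size at most $48R/\varepsilon$, such that one of them has the following property. There is a $k$-partition $\mathcal T$ of cost at most $F_{\rm opt}+O(\varepsilon R)$ in which every $A\in\mathcal A\setminus\mathcal H$ has a part $T_A$ with $|A\triangle T_A|\le2\varepsilon|A|$.*

Trying all sets of this size would cost $k^{O(R/\varepsilon)}$. The lemma avoids that because exchanging two clean clusters of nearly equal size is an approximate symmetry of $P$.

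**Theorem 4** (see Section 4.2). *For $0<\varepsilon\le1/2$, a randomized algorithm for the rounding problem runs in time*
$$(1/\varepsilon)^{O(1+F_{\rm opt}/\varepsilon)}\,n^{O(1)}$$
*and, with probability at least $1/2$, returns a $k$-partition of cost at most $(1+\varepsilon)F_{\rm opt}$.*

**Corollary 5** (see Section 4.3). *Let $\gamma_k>1$, $0<\delta<1$, and*
$$p\ge\frac{\ln(800\,nk^2\varepsilon^{-1}\delta^{-3/2})}{2\ln\gamma_k}.$$
*From $\tilde Y$ alone, in $O(\log(2/\delta))$ times the time bound of Theorem 4, one finds with probability at least $1-\delta$ a $k$-partition whose cost on $Y$ is at most $(1+\varepsilon)F_{\rm opt}$.*

**Theorem 6** (see Section 4.4). *There are constants $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $f\ge\varepsilon$ and*
$$N\le c\,\frac f\varepsilon\,\log_2\Big(2+\frac1f\Big),$$
*then Gap-Cut on $N$ vertices reduces, in time $(N/\varepsilon)^{O(1)}$, to $(1+\varepsilon)$-approximating an instance of the rounding problem with $F_{\rm opt}\le f$. For any $\gamma\ge2$, at the price of a factor $O(\gamma)$ in $n$, the instance is a spectral embedding as in Section 2.1 with $\gamma_k\ge\gamma$.*

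### 3.1 Discussion

#### 3.1.1 Large $F_{\rm opt}$

Fix $\varepsilon\le\varepsilon_0$. Time $2^{O(F_{\rm opt})}n^{O(1)}$ suffices, and under Gap-ETH time $2^{o(F_{\rm opt})}n^{O(1)}$ does not. In particular, the time is polynomial when $F_{\rm opt}=O(\log n)$. Even when $F_{\rm opt}$ is of order $k$, the overhead is $2^{O(k)}$, against $k^{O(k)}$ for the general schemes.

Stability does not explain this. Let the $k\ge2$ columns of $Y$ have disjoint supports covering $[n]$. Let $k-1$ of them be normalized indicators of sets of size $M$, and let the last be proportional to $(i^{-1/2})_{i\le N}$. Any part captures at most $4/\ln N$ of the squared norm of the last column, so $F_{\rm opt}\ge1-4k/\ln N$. But $k-1$ parts already achieve cost $1+N/M$. Thus $\alpha\to0$ and $F_{\rm opt}\to1$ as $N$ and $M/N$ grow.

#### 3.1.2 Small $F_{\rm opt}$

Any $k-1$ parts cost at least $1$, so for $F_{\rm opt}\le1/2$ the input is stable with $\alpha=\Omega(1/F_{\rm opt})$. Compared with [GJK19], Theorem 4 then removes $k$ from the base and a factor $1/\varepsilon$ from the exponent.

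Theorem 6 shows that the problem stays hard. For every fixed $f>0$, instances with $F_{\rm opt}\le f$ admit no $2^{o(1/\varepsilon)}n^{O(1)}$-time scheme under Gap-ETH, however large the eigen-gap.

#### 3.1.3 Dependence on $\varepsilon$

The base $1/\varepsilon$ cannot be replaced by a constant. For $f=\varepsilon^a$ with $0<a<1$ fixed, Theorem 6 and Gap-ETH exclude time $(1/\varepsilon)^{o(f/\varepsilon)}n^{O(1)}$. When $\varepsilon\to0$ and $f\ge\varepsilon^{o(1)}$, our two exponents differ by a factor of at most $O(\log(1/\varepsilon))$, which we have not closed. The constants in the algorithm are large, and we make no practical claim for it.

The relative-error bound of [BGK15] needs accuracy below $F_{\rm opt}$, so its iteration count grows with $\log(1/F_{\rm opt})$. The bound of [KM16] assumes $F_{\rm opt}\ge n^{-O(1)}$. In Corollary 5, $p$ does not depend on $F_{\rm opt}$.

## 4 Proofs

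Write $F=F_{\rm opt}$. All implied constants are absolute.

### 4.1 Proof of Lemma 3

#### 4.1.1 Preliminaries

For orthogonal projections of rank $k$, let $d(P,P')=\|P-P'\|_F/\sqrt2$. This is a metric, and $d(P,P')^2=k-\operatorname{tr}(PP')$. Identifying a $k$-partition with its projection, we have $\operatorname{cost}(\mathcal T)=d(P,\mathcal T)^2$, as in [BJ06].

For any part $T$ and any vector $c$,
$$\sum_{i\in T}\|y_i-c\|^2=\operatorname{cost}(T)+|T|\,\|c-c_T\|^2. \tag{1}$$
Since $\|Y\|_2=1$, the centroids of any partition $\mathcal A$ satisfy
$$\Big\|\sum_A\lambda_Ac_A\Big\|^2\le\sum_A\lambda_A^2/|A| \tag{2}$$
for all real $\lambda_A$. In particular $|A|\,\|c_A\|^2\le1$.

Splitting a part never raises the cost. Merging two parts removes a rank-one projection from $\Pi_{\mathcal T}$, so it raises the cost by at most $1$.

Finally, for $0<x\le1/2$, the number of multisets of size at most $s$ over $M$ types is at most
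$$x^{-s}(1-x)^{-M}\le x^{-s}e^{2xM}. \tag{3}$$

#### 4.1.2 An intermediate lemma

We need a comparison between $d$ and misclassification (compare [Mei12]) that does not depend on the sizes of the parts. For $k$-partitions $\mathcal A,\mathcal T$, put
$$p_{AT}=|A\cap T|/|A|,\qquad q_{AT}=|A\cap T|/|T|.$$
Call $(A,T)$ *matched* if both exceed $1/2$. Each part lies in at most one matched pair. Let $\omega_A=\sum_Tp_{AT}$ and $\omega_T=\sum_Aq_{AT}$, both sums running over unmatched pairs only. A part with no partner has $\omega=1$. The sizes in a matched pair are within a factor $2$, so such a pair satisfies
$$|A\triangle T|=\omega_A|A|+\omega_T|T|\le2(\omega_A+\omega_T)\min(|A|,|T|). \tag{4}$$

**Lemma 7.** *We have $\sum_A\omega_A+\sum_T\omega_T\le6\,d(\mathcal A,\mathcal T)^2$. If $\mathcal A\ne\mathcal T$, then $d(\mathcal A,\mathcal T)^2\ge1/(3n)$.*

*Proof.* Summing over all pairs, $\sum p=\sum q=k$ and $\sum pq=\operatorname{tr}(\Pi_{\mathcal A}\Pi_{\mathcal T})$. Hence $\sum(p+q-2pq)=2d^2$, and every term is nonnegative. An unmatched pair has $p+q\ge3pq$, so its term is at least $(p+q)/3$. If the partitions differ, some unmatched pair intersects, and for that pair $p+q\ge2/n$. ∎

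#### 4.1.3 Concluding the proof of Lemma 3

Let $\tau=\varepsilon^3$ and $\mathcal E=P-\Pi_{\mathcal A}$, so that $\|\mathcal E\|_F^2=2R$. Call $A\in\mathcal A$ *quiet* if the rows of $\mathcal E$ indexed by $A$ have total squared norm at most $\tau$. Group the quiet parts into classes by the value of $\lfloor\log_{1+\tau}|A|\rfloor$, and give every other part a class of its own. There are at most $1+2(R+\ln n)/\tau$ classes. Order each class arbitrarily.

List all sets of size at most $48R/\varepsilon$ that meet each class in an initial segment. By (3) with $x=\tau$, the list has the stated length.

Let $\mathcal O$ be an optimal partition, so $d(\mathcal A,\mathcal O)^2\le4R$. Let $\mathcal H_0$ consist of the $A$ for which no $O\in\mathcal O$ has $|A\triangle O|\le\varepsilon|A|$. Lemma 7 and (4) give $|\mathcal H_0|\le48R/\varepsilon$. Take the listed set $\mathcal H$ that has as many members as $\mathcal H_0$ in every class.

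Pair $\mathcal H_0\setminus\mathcal H$ with $\mathcal H\setminus\mathcal H_0$ within classes, obtaining $g\le48R/\varepsilon$ disjoint pairs of quiet parts. Let $\pi$ be an involution of $[n]$ that, in each pair, exchanges the smaller part with a subset of the larger one, and fixes all other points. Let $\Phi$ be its permutation matrix, and set $\mathcal T=\pi(\mathcal O)$.

For a pair $A,A'$, the pairs $(A,\pi A')$ and $(A',\pi A)$ both have $pq\ge1-\tau$. Therefore $d(\mathcal A,\pi\mathcal A)^2\le2g\tau$. Conjugation by $\Phi$ moves only those entries of $\mathcal E$ whose row or column lies in a paired part. These entries have total squared norm at most $4g\tau$, so $\|\mathcal E-\Phi\mathcal E\Phi^\top\|_F\le4\sqrt{g\tau}$. Together,
$$d(P,\Phi P\Phi^\top)=O(\sqrt{g\tau})=O(\varepsilon\sqrt R).$$
Since $d(\Phi P\Phi^\top,\mathcal T)=\sqrt F$ and $F\le R$, we get $\operatorname{cost}(\mathcal T)\le F+O(\varepsilon R)$.

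Now let $A\notin\mathcal H$. If $A\notin\mathcal H_0$, then $\pi A=A$, and $|A\triangle\pi O|\le\varepsilon|A|$ for some $O$. Otherwise $A$ has a partner $A'\notin\mathcal H_0$, and for some $O$,
$$|A\triangle\pi O|\le|A\triangle\pi A'|+|A'\triangle O|\le\tau|A|+\varepsilon(1+\tau)|A|\le2\varepsilon|A|.\qquad∎$$

### 4.2 Proof of Theorem 4

#### 4.2.1 Preliminaries

Compute a $k$-partition $\mathcal A$ of cost $R=O(F)$ in polynomial time [JV01], and stop if $R=0$. After rescaling $\varepsilon$, we may assume that $1/\varepsilon\ge10$ is an integer and aim for cost $F+O(\varepsilon R)$. Put $t=\lceil R/\varepsilon\rceil$.

The algorithm tries all the choices described below and returns the cheapest partition found. We analyze the set $\mathcal H$ and the partition $\mathcal T$ given by Lemma 3. Note that $d(\mathcal A,\mathcal T)^2=O(R)$.

The pairs $(A,T_A)$ are matched, so the parts $T_A$ are distinct. Call them *frozen*, and give $T_A$ the center $\hat c_{T_A}=c_A$. The other $h=|\mathcal H|$ parts of $\mathcal T$ are *free*.

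Several tools below are borrowed. Treating a few parts separately follows [ABS10]. Sampling by squared distance and guessing labels follows [JKS14, GJK19], and our variance bound is Maurey's empirical method. Lemma 10 uses color coding [AYZ95].

#### 4.2.2 Intermediate lemmas

**Lemma 8.** $\sum_{T\text{ frozen}}|T|\,\|\hat c_T-c_T\|^2=O(\varepsilon R)$.

*Proof.* For $T=T_A$,
$$|T|(c_T-c_A)=\sum_{i\in T\setminus A}(y_i-c_A)-\sum_{i\in A\setminus T}(y_i-c_A).$$
By Cauchy–Schwarz, (1), and $|A\triangle T|\le3\varepsilon|T|$,
$$|T|\,\|c_T-c_A\|^2\le3\varepsilon\big(\operatorname{cost}(A)+\operatorname{cost}(T)+|T|\,\|c_T-c_A\|^2\big).$$
Rearrange and sum. ∎

If $h=0$, assigning each row to its nearest center finishes the proof, by (1). So assume $h\ge1$. Then $48R/\varepsilon\ge1$, and hence $t=O(R/\varepsilon)$.

Let $r_i$ be the rows of $E=Y-\Pi_{\mathcal A}Y$, and note that $\|E\|_2\le1$. Draw $i_1,\dots,i_t$ independently with probabilities $\|r_i\|^2/R$. The *dictionary* consists of

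- the vectors $c_A$ for $A\in\mathcal H$, with *scale* $|A|^{-1/2}$;
- the vectors $r_{i_l}$, with scale $\|r_{i_l}\|$.

An *atom* $v$ is a dictionary vector times a coefficient in $[-1,1]\cap\varepsilon^2\mathbb Z$. It inherits the scale of that vector, which we denote by $\rho_v$. Thus $\|v\|\le\rho_v$.

**Lemma 9.** *With probability at least $1/2$, there are multisets $V_T$ of atoms, one for each free $T$, such that:*

1. *$\sum_T|V_T|=O(t)$, and each $|V_T|\le\varepsilon^{-2}$;*
2. *$\varepsilon\le\rho_v^2|T|\le1/\varepsilon$ for all $v\in V_T$;*
3. *the centers $\hat c_T=\sum_{v\in V_T}v$ satisfy $\sum_{T\text{ free}}|T|\,\|\hat c_T-c_T\|^2=O(\varepsilon R)$.*

*Proof.* Let $w_T=\mathbf 1_T-\mathbf 1_A$ if $T$ is matched with some $A$, and let $w_T=\mathbf 1_T$ otherwise. Because $E^\top\mathbf 1_A=0$,
$$c_T=\sum_Aq_{AT}\,c_A+\frac1{|T|}\sum_iw_T(i)\,r_i. \tag{5}$$
Each index $i$ lies in the support of at most two vectors $w_T$. By Lemma 7 and (4), the numbers $\delta_T=\|w_T\|^2/|T|$ are at most $2$ and sum to $O(R)$.

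We modify (5) six times. Each change has squared size $O(\varepsilon R)$ in the norm whose square is $\sum_{T\text{ free}}|T|\,\|\cdot\|^2$. Item 3 then follows from the triangle inequality.

(i) In the first sum, drop the pairs with $\min(p_{AT},q_{AT})\le2\varepsilon$. These pairs are unmatched, so by (2) the squared change is at most $\sum pq\le2\varepsilon\sum(p+q)=O(\varepsilon R)$. Every remaining pair has $A\in\mathcal H$, since otherwise $p_{AT}\le2\varepsilon$. It also has $|T|/|A|=p/q\in[\varepsilon,1/\varepsilon]$. By Lemma 7, at most $h+O(R/\varepsilon)$ pairs remain.

(ii) In the second sum, drop the terms with $\|r_i\|^2|T|<\varepsilon$. By the triangle inequality, the squared change is at most $\sum_T\varepsilon\delta_T^2=O(\varepsilon R)$.

(iii) Drop the terms with $\|r_i\|^2|T|>1/\varepsilon$. Let $I_T$ be their index set. Since $\|E\|_2\le1$, the squared change is at most
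$$\sum_T\frac{|I_T|}{|T|}\le\varepsilon\sum_T\sum_{i\in I_T}\|r_i\|^2\le2\varepsilon R.$$

(iv) Let $w'_T$ be what remains of $w_T$. Replace the second sum by its unbiased estimate
$$\sum_{l=1}^t\frac{R\,w'_T(i_l)}{t\,\|r_{i_l}\|^2|T|}\;r_{i_l}.$$
Over all $T$ there are at most $2t$ nonzero terms. Their coefficients lie in $[-1,1]$, by (ii) and $R/t\le\varepsilon$. The expected squared change is at most $(R/t)\sum_T\delta_T=O(\varepsilon R)$. Markov's inequality gives the event in the lemma.

(v) Round all $O(t)$ coefficients to neighboring multiples of $\varepsilon^2$, independently and without bias. Each contributes variance at most $\varepsilon^4\rho_v^2|T|\le\varepsilon^3$. So some rounding has squared change $O(t\varepsilon^3)=O(\varepsilon R)$.

(vi) Empty every $V_T$ that has more than $\varepsilon^{-2}$ atoms. There are $O(t\varepsilon^2)=O(\varepsilon R)$ such parts. For this last step we bound the resulting error directly: each emptied part has error $|T|\,\|c_T\|^2\le1$. ∎

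By (3) with $x=\varepsilon^2$, there are only $\varepsilon^{-O(t)}$ multisets of $O(t)$ atoms. We may therefore assume that the multiset union $V$ of the $V_T$ is known. By (1) and Lemmas 8 and 9,
$$\sum_{T\in\mathcal T}\sum_{i\in T}\|y_i-\hat c_T\|^2\le F+O(\varepsilon R). \tag{6}$$

Guessing how $V$ splits into the $V_T$ would cost $t^{O(t)}$. The next lemma avoids this. By orthonormality, a typical row correlates with few atoms, and it only needs to know how those few are grouped.

**Lemma 10.** *Given $\mathcal H$ and $V$, one can find in time $\varepsilon^{-O(t)}n^{O(1)}$ a partition with at most $k+1$ parts and cost at most $F+O(\varepsilon R)$.*

*Proof.* Define
$$L_i=\{v\in V:\ |\langle y_i,v\rangle|>\varepsilon^6\|y_i\|\|v\|\},\qquad \xi_{iv}=\varepsilon^3(\rho_v^2+\|y_i\|^2).$$
Since $\sum_i\langle y_i,v\rangle^2=\|v\|^2$ for every $v$,
$$\sum_i|L_i|\,\|y_i\|^2\le\varepsilon^{-12}|V|. \tag{7}$$

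*The procedure.* Try all $\varepsilon^{-O(t)}$ ways to label each $v\in V$ with a color $\chi_v\in[\varepsilon^{-28}]$ and a number $\nu_v\in\varepsilon^6\rho_v^2\cdot\{0,1,\dots,\varepsilon^{-12}\}$. For each labeling, row $i$ picks the cheapest of these options:

- a frozen center $c_A$, at price $\|y_i-c_A\|^2$;
- the origin, at price $\|y_i\|^2$;
- an atom $v\in L_i$ with $\nu_v\le4\|y_i\|^2$, at price
$$\psi_{iv}=\|y_i\|^2-2\sum_{v'\in L_i:\ \chi_{v'}=\chi_v}\langle y_i,v'\rangle+\nu_v+\xi_{iv}.$$

Rows that pick the same option form a *piece*. Group the pieces belonging to atoms into at most $h$ parts of least total cost. Dynamic programming over subsets does this in time $3^{|V|}n^{O(1)}$. Together with the other pieces, there are at most $k+1$ parts.

*A good labeling.* By items 1 and 2 of Lemma 9, every $v\in V_T$ satisfies $\sum_{v'\in V_T}\|v'\|\le\varepsilon^{-3}\rho_v$. Hence $\|\hat c_T\|^2\le\varepsilon^{-6}\rho_v^2$, and
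$$2\sum_{v'\in V_T\setminus L_i}|\langle y_i,v'\rangle|\le2\varepsilon^3\rho_v\|y_i\|\le\xi_{iv}. \tag{8}$$
For $v\in V_T$, let $\nu_v$ be the least permitted value that is at least $\|\hat c_T\|^2$. Give each free $T$ an independent uniform color, shared by its atoms.

One grouping available to the dynamic program joins the pieces of each $V_T$. We bound its cost by charging each row its squared distance to the center it picked, where picking $v\in V_T$ means the center $\hat c_T$.

*Clean rows.* Call $i$ *clean* if atoms of $L_i$ from different $V_T$ have different colors. For clean $i$ and $v\in L_i\cap V_T$, (8) gives
$$\|y_i-\hat c_T\|^2\le\psi_{iv}\le\|y_i-\hat c_T\|^2+3\xi_{iv}. \tag{9}$$
So a clean row is charged at most its lowest price. If it lies in a frozen part, that price is at most its term in (6).

Suppose that it lies in a free part $T$. If $V_T$ is empty, then $\hat c_T=0$ and the same holds. Otherwise, for some $v\in V_T$, there is an option of price at most $\|y_i-\hat c_T\|^2+3\xi_{iv}$:

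- If $L_i\cap V_T$ is empty, the origin works, by (8).
- If some $v\in L_i\cap V_T$ has $\nu_v\le4\|y_i\|^2$, then $v$ works, by (9).
- If some $v\in L_i\cap V_T$ has $\nu_v>4\|y_i\|^2$, the origin works, because
$$\|y_i-\hat c_T\|^2\ge\|y_i\|^2-2\|y_i\|\sqrt{\nu_v}+\nu_v-\varepsilon^6\rho_v^2\ge\|y_i\|^2-\xi_{iv}.$$

We have $\xi_{iv}\le\varepsilon^2(1/|T|+\|y_i\|^2)$ and $\sum_{i\in T}\|y_i\|^2\le\operatorname{cost}(T)+1$. So the charges of the clean rows exceed (6) by at most
$$3\varepsilon^2\big(2h+\operatorname{cost}(\mathcal T)\big)=O(\varepsilon R).$$

*Other rows.* A row that picks a frozen center or the origin is charged at most $\|y_i\|^2$. A row that picks an atom has a center of norm at most $2\|y_i\|$, so it is charged at most $9\|y_i\|^2$. Row $i$ fails to be clean with probability at most
$$\min(1,\varepsilon^{28}|L_i|^2)\le\varepsilon^{14}|L_i|.$$
By (7), the expected total charge of the rows that are not clean is at most $9\varepsilon^2|V|=O(\varepsilon R)$. Some coloring meets this bound. ∎

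#### 4.2.3 Concluding the proof of Theorem 4

If $R\le1/\varepsilon$, then $h\le48\varepsilon^{-2}$. Try all $h^{|V|}=\varepsilon^{-O(t)}$ ways to split $V$, and assign each row to its nearest center. By (6), one of the results is good enough.

If $R>1/\varepsilon$, apply Lemma 10 and, if there are $k+1$ parts, merge any two. The merge costs at most $1<\varepsilon R$.

In both cases, split parts if fewer than $k$ remain. Including the choices of $\mathcal H$ and $V$, the total time is $\varepsilon^{-O(t)}n^{O(1)}$, where $t=O(1+F/\varepsilon)$. ∎

### 4.3 Proof of Corollary 5

Write $\tilde W=Y\Lambda_1Y^\top+Y_\perp\Lambda_2Y_\perp^\top$, $G_1=Y^\top S$ and $G_2=Y_\perp^\top S$. Almost surely, $\tilde Y$ has the same column space as $Y+Y_\perp K$, where
$$K=\Lambda_2^{2p+1}G_2G_1^{-1}\Lambda_1^{-(2p+1)}.$$
With probability at least $1-\delta/4$ we have $\|G_2\|_F^2\le4nk/\delta$. The norm of each row of $G_1^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. So with probability at least $1-\delta/4$, all these norms are at most $4k/\delta$. On both events,
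$$\zeta:=d(P,\tilde Y\tilde Y^\top)\le\|K\|_F\le8k^2\sqrt n\,\delta^{-3/2}\gamma_k^{-2p}\le\frac{\varepsilon}{100\sqrt n}.$$

The optimal cost on $\tilde Y$ is at most $(\sqrt F+\zeta)^2\le2F+\varepsilon$, which gives the running time. Run Theorem 4 on $\tilde Y$ with accuracy $\varepsilon/4$, and keep the best of $\lceil\log_2(2/\delta)\rceil$ runs. With probability at least $1-\delta/2$, the triangle inequality (used as in [BGK15]) shows that the result $\mathcal T$ satisfies
$$\sqrt{\operatorname{cost}(\mathcal T)}\le(1+\varepsilon/8)\sqrt F+3\zeta .$$
If $F\ge1/(25n)$, the right side is at most $(1+0.275\,\varepsilon)\sqrt F\le\sqrt{(1+\varepsilon)F}$. Otherwise $\mathcal T$ is within distance $0.43/\sqrt n<1/\sqrt{3n}$ of an optimal partition, and Lemma 7 shows that it equals that partition. ∎

### 4.4 Proof of Theorem 6

We build instances in which many partitions have the same cost to first order, and the second-order term measures a cut.

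#### 4.4.1 Preliminaries

Let the rows of $B$ be $m$ copies of each basis vector $e_j\in\mathbb R^k$ (the *anchor groups*), followed by $J$ *loose rows* $z_i$ that form a matrix $Z$. Take $Y=B(B^\top B)^{-1/2}$. Say that $z_i$ is *allowed* at $j$ if $z_{ij}>0$. For a parameter $L$, both of our constructions have these properties:

- Each $z_i$ sums to $1$, its positive entries are equal, and $\|z_i-e_j\|\le1$ whenever it is allowed at $j$.
- At most $L$ loose rows are allowed at any $j$, and $\|Z\|_2^2\le L$.

The quantity $m\operatorname{cost}(\mathcal T)$ is the $k$-means cost of the rows of $B$ in the norm $\|x\|_*^2=x^\top(I+Z^\top Z/m)^{-1}x$. This norm satisfies
$$(1-L/m)\|x\|^2\le\|x\|_*^2\le\|x\|^2. \tag{10}$$
Any partition can be made to keep identical rows together without raising its cost: reassign rows to nearest centroids, then split parts if needed. So we may assume that anchor groups are not split.

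A part is *proper* if it consists of one anchor group and some loose rows allowed there. A partition into proper parts is described by an assignment matrix $H\in\{0,1\}^{J\times k}$ with column sums $\ell_j$. Put $\Delta=H-Z$. The number $\Omega=\|\Delta\|_F^2\le J$ is the same for all proper partitions.

**Lemma 11.** *A proper partition has cost at most $J/m$. Moreover,*
$$0\le m\operatorname{cost}(\mathcal T)-\Big(\Omega-\frac\Psi m\Big)\le\frac{4JL^2}{m^2},\qquad\text{where }\ \Psi=\|Z^\top\Delta\|_F^2+\sum_j\ell_j\|\Delta e_j\|^2 .$$

*Proof.* The cost equals $\|(I-P)X\|_F^2$, where
$$X=\Big(B+\binom{0}{\Delta}\Big)(mI+H^\top H)^{-1/2}.$$
We have $(I-P)B=0$, and the lower right block of $I-P$ is $(I+ZZ^\top/m)^{-1}$. Thus
$$m\operatorname{cost}(\mathcal T)=\operatorname{tr}\big[(I+H^\top H/m)^{-1}\Delta^\top(I+ZZ^\top/m)^{-1}\Delta\big]\le\Omega.$$
Now expand $\Delta$ in eigenbases of $ZZ^\top$ and $H^\top H$, and use
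$$0\le\frac1{(1+x)(1+y)}-(1-x-y)\le(x+y)^2\qquad(0\le x,y\le L/m).\qquad∎$$

For each construction we verify two statements.

**(a)** Some optimal partition is proper.

**(b)** There are a computable $\Psi_0$ and a constant $\kappa>0$ such that $\max\Psi\ge\Psi_0$ if $u(G)\le u$, and $\max\Psi\le\Psi_0-\kappa JL$ if $u(G)\ge u+\beta N$.

We take $m=\lfloor\kappa L/(4\varepsilon)\rfloor$. For small $\varepsilon_0$, the remainder $4JL^2/m^2$ and the approximation error $\varepsilon mF\le\varepsilon J$ are each at most $\kappa JL/(4m)$. The cost of a $(1+\varepsilon)$-approximate partition therefore decides Gap-Cut. Also,
$$F\le J/m=O(\varepsilon J/L),\qquad L/m=O(\varepsilon). \tag{11}$$
Let $f_0$ be a small constant, to be fixed in Section 4.4.3.

#### 4.4.2 The case $f\ge f_0$

Use one coordinate for each vertex and each edge of $G$. Modifying the edge embedding of [ACKS15], give the edge $g=aa'$ the loose row
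$$z_g=\tfrac23(e_a+e_{a'})-\tfrac13e_g.$$
This is a unit vector. Its squared distance to an anchor is $2/3$ if it is allowed there, and at least $2$ otherwise. The absolute row and column sums give $\|Z\|_2^2\le\frac53\cdot2$, so we take $L=4$. Since $J=3N/2$, (11) gives $F=O(\varepsilon N)\le f$ when $c$ is small.

*Proof of (a).* Here $m$ exceeds any desired constant when $\varepsilon_0$ is small. We claim that an improper part with $s$ anchor groups and $U$ loose rows has Euclidean cost at least
$$(s-1)(m-4)+\tfrac34U. \tag{12}$$
All rows are unit vectors and $\|B\|_2^2\le m+4$, so the cost is at least $sm+U-(m+4)$. This proves (12) when $s\ge2$, and when $s=1$ and $U\ge16$. If $s=0$, the cost is at least $U-\|Z\|_2^2\ge U-4$, which suffices. If $s=1$ and $U\le15$, some loose row is not allowed. The pairwise-distance formula for the cost then gives at least
$$\frac m{m+15}\Big(\frac23U+\frac43\Big)\ge\frac34U.$$

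The improper parts of an optimal partition contain as many anchor groups as there are such parts. If they contain $J'$ loose rows, then by (10) and (12) their cost in $\|\cdot\|_*$ is at least $0.74J'$.

Dissolve these parts, make each of their anchor groups a part, and insert the $J'$ rows one at a time where they are allowed. Every centroid stays within $3/m$ of its anchor, so each insertion costs at most $0.7$. Optimality forces $J'=0$. Each part in question is then a single anchor group, which is proper.

*Proof of (b).* A proper partition orients each edge toward the endpoint that receives it, and $\ell_a$ is the in-degree of $a$. Column $a$ of $\Delta$ has sum $\ell_a-2$ and squared norm $(4-\ell_a)/3$. Using $\|Z^\top\Delta\|_F^2=\sum_{g,g'}\langle z_g,z_{g'}\rangle\langle\Delta_g,\Delta_{g'}\rangle$ and $\sum_a\ell_a=J$, we get
$$\Psi=\frac23J+\sum_a\Big[\frac49\Big((\ell_a-2)^2-\frac{4-\ell_a}3\Big)+\frac{\ell_a(4-\ell_a)}3\Big]=\frac{47}{27}N+\frac19\sum_a\ell_a^2 .$$
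Moreover $\sum_a\ell_a^2=3J-2x$, where $x$ counts the vertices that are neither sources nor sinks.

The least possible $x$ is $u(G)$. Given a cut, set aside one endpoint of each uncut edge, and make the other vertices sources or sinks according to their side. Conversely, put the sources and sinks on opposite sides, and add the other $x$ vertices greedily. Each creates at most one uncut edge.

The gap in $\max\Psi$ is therefore at least $\frac29\beta N=\frac\beta{27}JL$.

#### 4.4.3 The case $f<f_0$

Let $b=\lfloor\frac14\log_2(1/f)\rfloor$. If $N<b$, solve Gap-Cut by exhaustive search. Otherwise split the vertices into $M$ blocks with sizes in $[b,2b]$. Use one coordinate for each block and each $0/1$ assignment to that block.

Every loose row has the form $\mathbf 1_C/|C|$ for a set $C$ of coordinates:

- Each block has $\Gamma=\lceil10/\beta\rceil b$ *guard rows*, for which $C$ consists of all coordinates of the block.
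- Each edge and each bit $x$ have an *edge row*, for which $C$ consists of the assignments that give the value $x$ to an endpoint of the edge.

Then $2^{b-1}\le|C|\le4^b\le f^{-1/2}$ and $J=O(N)$. With $L=\Gamma+6b$, the row and column sums give $\|Z\|_2^2\le2^{1-b}L$. By (11), $F\le J/m=O(\varepsilon N/b)\le f$ when $c$ is small. The instance has size $(N/\varepsilon)^{O(1)}$, since $f\ge\varepsilon$.

*Proof of (a).* A part with two anchor groups costs at least $m/2>J$ in $\|\cdot\|_*$. So each optimal part has exactly one anchor group, and its centroid is within $2f$ of the anchor. By (10), the squared distance from a loose row to centroid $j$ is $1-1/|C|+O(f)$ if the row is allowed at $j$, and $1+1/|C|+O(f)$ otherwise. In an optimal partition every row is with a nearest centroid. Since $1/|C|\ge\sqrt f$, the partition is proper when $f_0$ is small.

*Proof of (b).* We have $\|Z^\top\Delta\|_F^2\le2^{1-b}LJ$ and $\|\Delta e_j\|^2=\ell_j+O(2^{-b}L)$. Hence
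$$\Psi=\sum_j\ell_j^2+O(2^{-b}bN).$$
Moving a guard row to another coordinate of its block with at least the same load increases $\sum\ell_j^2$. So at a maximum of this sum, the guards of each block share one coordinate. These *selected* coordinates define a cut. If $\ell'_j\le6b$ counts the edge rows at $j$, then
$$\sum_j\ell_j^2=M\Gamma^2+2\Gamma\sum_{j\text{ selected}}\ell'_j+\sum_j(\ell_j')^2,$$
and the last sum is at most $18bN$.

Both rows of a cut edge are allowed at a selected coordinate. For an uncut edge, exactly one row is. Therefore
$$0\le\max\sum_j\ell_j^2-\big(M\Gamma^2+2\Gamma(3N-u(G))\big)\le18bN .$$
The two cases of Gap-Cut are separated by at least $2\Gamma\beta N-18bN\ge2bN$. When $f_0$ is small, the gap in $\max\Psi$ is at least $bN$. This is at least $\kappa JL$ for a constant $\kappa$ depending only on $\beta$.

#### 4.4.4 Concluding the proof of Theorem 6

It remains to realize the instances as spectral embeddings. The rows of $B$ sum to $1$, so $P\mathbf 1=\mathbf 1$. Replace each row of $Y$ by $\mu=\lceil8\gamma\rceil\ge16$ copies scaled by $\mu^{-1/2}$. Copies can be kept together, so the problem is unchanged. The new projection satisfies $P\mathbf 1=\mathbf 1$ and $|P_{ij}|\le1/\mu$.

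Let $Q=I-P$. The matrix $(Q_{ij}^2)$ is diagonally dominant, with margin $(1-P_{ii})(1-2P_{ii})\ge5/8$ in row $i$. So the system $\sum_jQ_{ij}^2\lambda_j=1+\mu P_{ii}/4$ has a solution with $\|\lambda\|_\infty\le2$. Define
$$W'=\mathbf 1\mathbf 1^\top+\frac\mu4P-Q\operatorname{diag}(\lambda)Q .$$
Its diagonal is zero. The off-diagonal entries of the last term have absolute value at most $6/\mu$, so those of $W'$ lie in $[3/8,13/8]$.

The row sums of $W'$ are equal. Its eigenvalues are at least $\mu/4$ on the range of $P$, and at most $2$ in absolute value on the orthogonal complement.

Finally, the matrix with diagonal entries $n$ and off-diagonal entries $\frac12\ln W'_{ij}$ is diagonally dominant, so it is the Gram matrix of some points $x_i\in\mathbb R^n$. Their similarity matrix is $W=e^{-2n}W'$. Hence $\tilde W$ is a positive multiple of $W'$, its top eigenspace is the range of $P$, and $\gamma_k\ge\mu/8\ge\gamma$. ∎

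## References

- [ABS10] P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. FOCS 2010.
- [ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. arXiv:1502.03316.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.
- [BGK15] C. Boutsidis, A. Gittens, P. Kambadur. Spectral clustering via the power method – provably. ICML 2015; arXiv:1311.2854.
- [BJ06] F. Bach, M. Jordan. Learning spectral clustering, with application to speech separation. JMLR, 2006.
- [BK99] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.
- [CCG+26] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, E. van Wijland. An improved greedy approximation for (metric) k-means. arXiv:2605.29165.
- [CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268.
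- [Din16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
- [FMS07] D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for k-means clustering based on weak coresets. SoCG 2007.
- [GJK19] D. Goyal, R. Jaiswal, A. Kumar. Streaming PTAS for constrained k-means. arXiv:1909.07511.
- [JKS14] R. Jaiswal, A. Kumar, S. Sen. A simple D²-sampling based PTAS for k-means and other clustering problems. Algorithmica, 2014.
- [JV01] K. Jain, V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM, 2001.
- [KM16] P. Kolev, K. Mehlhorn. Approximate spectral clustering: efficiency and guarantees. arXiv:1509.09188; preliminary version in ESA 2016.
- [KM26] Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892.
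- [KSS04] A. Kumar, Y. Sabharwal, S. Sen. A simple linear time (1+ε)-approximation algorithm for k-means clustering in any dimensions. FOCS 2004.
- [Mei12] M. Meilă. Local equivalences of distances between clusterings – a geometric perspective. Machine Learning, 2012.
- [MR17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
- [ORSS12] R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. J. ACM, 2012.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
- [Sin16] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. SODA 2016; arXiv:1503.00827.
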